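# On the Order of Convergence of Bound Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

EM and its relatives are often said to turn into Newton's method when their bound fits the objective closely. Is that what happens? Salakhutdinov, Roweis and Ghahramani showed that the two updates agree to first order when the convergence rate matrix vanishes. We go beyond first order and prove that a bound optimizer with a $C^4$ bound *never has order two*. Each convergent sequence of iterates terminates, is at best linear, or is at least cubic. We replace their limit formula by a dimension-free estimate at finite distance from the optimum, which is sharp up to constants. We also prove a converse that identifies exactly which smooth iterations are bound optimizers for an objective with nondegenerate critical points. Finally, we show that EM is never superlinear unless it terminates, and that the finite orders of CCCP are odd integers determined by the concave part of the energy.

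## 1 Bound Optimization Algorithms

A common way to maximize a function $L(\Theta)$ is to maximize instead a simpler function that lies below it and touches it at the current point. Expectation-maximization (EM) [5], generalized iterative scaling (GIS) [4], non-negative matrix factorization (NMF) [10] and the concave-convex procedure (CCCP) [23] all work this way. We study this scheme, called bound optimization (BO) or MM, on an open convex set $\Omega\subset\mathbb R^d$.

---
**Bound optimizer with a $C^n$ bound ($n\ge3$):**

* **Assume:** $G$ is of class $C^n$ on $\Omega\times\Omega$, and
  1. $G(\Theta,\Psi)\le L(\Theta)=G(\Theta,\Theta)$ for all $\Theta,\Psi$;
  2. $G(\cdot,\Psi)$ has a unique maximizer $M(\Psi)$, continuous in $\Psi$, at which its Hessian is negative definite.
* **Iterate:** $\Theta^{t+1}=M(\Theta^t)$.
---

Let $S$ be the Hessian of $L$, and write the step as $\Theta^{t+1}-\Theta^t=P(\Theta^t)\nabla L(\Theta^t)$. Building on Xu and Jordan [22], Salakhutdinov, Roweis and Ghahramani [18] showed that at an optimum $\Theta^*$ with invertible Hessian, and for differentiable $P$,

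$$\lim_{\Theta\to\Theta^*}P(\Theta)=[I-M'(\Theta^*)]\,[-S(\Theta^*)]^{-1}.\tag{1}$$

This is their main result. They conclude from it that BO becomes Newton's method as the rate matrix $M'(\Theta^*)$ tends to zero.

Equation (1) sees only the linear part of $M$, so it cannot distinguish Newton's method from any other superlinear method. We answer two questions that it leaves open. Which orders of convergence can a bound optimizer have? And what is the complete list of restrictions that a bound places on the update?

## 2 Convergence Behavior and Analysis

We work with the gap $D(\Theta,\Psi)=L(\Theta)-G(\Theta,\Psi)\ge0$. Subscripts 1 and 2 denote derivatives in the first and second argument. Primes denote derivatives in all arguments together.

Every diagonal point minimizes $D$, so $D_1=D_2=0$ on the diagonal. A fixed point $\Theta^*$ of $M$ therefore has $\nabla L(\Theta^*)=0$. At $(\Theta^*,\Theta^*)$, put $A=-G_{11}\succ0$ and $B=D_{11}=A+S(\Theta^*)\succeq0$. Differentiating $D_1=D_2=0$ along the diagonal gives $D_{12}=-B$ and $D_{22}=B$ there, so

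$$D''(\Theta^*,\Theta^*)[(u,v),(u,v)]=(u-v)^TB(u-v).\tag{2}$$

By the implicit function theorem applied to $G_1(M(\Psi),\Psi)=0$, the map $M$ is $C^{n-1}$, and

$$M'(\Psi)=G_{11}^{-1}D_{12}\quad\text{evaluated at }(M(\Psi),\Psi).\tag{3}$$

Thus $M'(\Theta^*)=A^{-1}B$, and the right side of (1) equals $A^{-1}$. These first-order facts are classical [5, 21]; see [20] for a recent account for EM.

We now choose affine coordinates with $\Theta^*=0$ and $A=I$. Then $M'(0)=B$. Let $\rho$ be its largest eigenvalue and $K$ its kernel. Integrating $G_{11}(\cdot,\Psi)$ from $0$ to $M(\Psi)$ gives

$$b(\Psi):=G_1(0,\Psi)=[I+O(\|\Psi\|)]\,M(\Psi).\tag{4}$$

A *run* is a sequence of iterates that converges to $\Theta^*$ without reaching it. Its error is $r_t=\|\Theta^t\|$.

How fast can a run be? Our main result is that all orders strictly between one and three are excluded. It does not require $S(\Theta^*)$ to be invertible, or $\Theta^*$ to be a maximum.

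**Theorem 1.** *For a $C^3$ bound, every fixed point satisfies*

$$M''(\Theta^*)[v,v]\in\operatorname{range}M'(\Theta^*)\qquad\text{for all }v\in\ker M'(\Theta^*).\tag{5}$$

*Moreover, every run satisfies exactly one of the following.*

* *(a) The ratio $r_{t+1}/r_t$ converges to a positive eigenvalue of $M'(\Theta^*)$.*
* *(b) We have $r_{t+1}=o(r_t^2)$ and $\operatorname{dist}(\Theta^t,K)=O(r_t^2)$. If the bound is $C^4$, then $r_{t+1}=O(r_t^3)$.*

**Proof of Theorem 1:** By (2), the restriction of $D$ to $K\times K$ has zero value, gradient and Hessian at the origin. Since $D\ge0$, its cubic Taylor term is nonnegative. That term is also odd, so it is zero. By polarization, $D'''(0,0)$ vanishes on any three vectors of $K\times K$.

For $v\in K$, differentiate $G_1(M(\tau v),\tau v)=0$ twice at $\tau=0$. Since $M'(0)v=0$, the result is $M''(0)[v,v]=-D_{122}(0,0)[\cdot,v,v]$. This vector is therefore orthogonal to $K$, which is (5).

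Write $\Theta^t=k_t+a_t$ with $k_t\in K$ and $a_t\perp K$. Taylor's formula and (5) give, for large $t$,

$$\|a_{t+1}-Ba_t\|\le Cr_t^2,\qquad \|k_{t+1}\|\le C\|a_t\|r_t+\omega_tr_t^2.$$

Here $\omega_t\to0$, and $\omega_t=O(r_t)$ for a $C^4$ bound. Let $\beta$ be the smallest positive eigenvalue of $B$, or $\beta=1$ if $B=0$. Put $\Gamma=2C/\beta$, and call $t$ *slow* if $\|a_t\|\ge\Gamma r_t^2$.

Suppose there are infinitely many slow times. At a large slow time, $\|a_{t+1}\|\ge\beta\|a_t\|/2$, so

$$\frac{\|k_{t+1}\|}{\|a_{t+1}\|}\le\frac2\beta\Big(Cr_t+\frac{\omega_t}\Gamma\Big)\to0 .$$

Then $\|a_{t+1}\|\ge r_{t+1}/2\ge\Gamma r_{t+1}^2$, and $t+1$ is slow too. Hence all large times are slow, $k_t=o(\|a_t\|)$, and $a_{t+1}=Ba_t+o(\|a_t\|)$. Claim 1 of the appendix, with $\phi(a)=a^TBa/2$ on $K^\perp$, gives (a).

Otherwise $\|a_t\|<\Gamma r_t^2$ for all large $t$. Then $r_{t+1}\le(C\Gamma r_t+\omega_t)r_t^2+\Gamma r_{t+1}^2$. The last term is eventually at most $r_{t+1}/2$, which gives (b). ∎

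The limit in (a) is of Poincaré–Perron type [16]. What is new is (5) and the gap between (a) and (b). Douc and Le Corff [6] place the asymptotic rate between the extreme eigenvalues of the rate matrix, which leaves the order undetermined when one of them is zero. Necoara and Lupu [14] obtain higher-order convergence by *assuming* that higher derivatives of the gap vanish along the whole diagonal. Theorem 1 needs no such assumption. If a $C^4$ bound matches the curvature of $L$ at the single point $\Theta^*$, convergence is already cubic.

What if the eigenvalues are small but not zero? The next result is uniform in $\rho$. Its hypothesis $\rho\le1$ holds at every local maximum.

**Theorem 2.** *Let the bound be $C^4$ and let $\rho\le1$. Take $\kappa>0$ such that the closed ball of radius $5/\kappa$ about $(0,0)$ lies in $\Omega\times\Omega$, and such that $\|G'''\|\le\kappa$ and $\|D''''\|\le\kappa^2$ on it, in operator norm. Then for $r=\|\Theta\|\le1/(16\kappa)$,*

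$$\|M'(\Theta)\|\le(\sqrt\rho+4\kappa r)^2,\qquad\|M(\Theta)\|\le(\sqrt\rho+4\kappa r)^2\,r.\tag{6}$$

**Proof of Theorem 2:** For a unit vector $z\in\mathbb R^{2d}$ and $0<\tau\le5/\kappa$, Taylor's formula and (2) give

$$0\le D(\pm\tau z)\le\rho\tau^2\pm\tfrac16D'''(0,0)[z,z,z]\,\tau^3+\tfrac1{24}\kappa^2\tau^4 .$$

Take $\tau=\sqrt{24\rho}/\kappa$, or let $\tau\to0$ if $\rho=0$. A symmetric multilinear form on a Euclidean space attains its norm at equal arguments [1], so

$$\|D'''(0,0)\|\le\kappa\sqrt{6\rho}.\tag{7}$$

This use of nonnegativity to control odd derivatives follows Glaeser [7].

Let $r\le1/(16\kappa)$, and suppose for now that $\|M(\Theta)\|\le\sqrt3\,r$. Then $s=\kappa\|(M(\Theta),\Theta)\|\le2\kappa r\le1/8$. At the point $(M(\Theta),\Theta)$ we have $\|G_{11}+I\|\le s$ and, by (7), $\|D_{12}\|\le\rho+\sqrt{6\rho}\,s+s^2/2$. Since $\rho\le\sqrt\rho$,

$$(1-s)(\sqrt\rho+2s)^2\ge\rho+\tfrac52\sqrt\rho\,s+\tfrac72s^2\ge\|D_{12}\|.$$

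So (3) gives the first inequality of (6), and in particular $\|M'(\Theta)\|\le25/16<\sqrt3$.

To remove the supposition, move out from $0$ along a ray. Up to and including the first point where $\|M'\|$ reaches $\sqrt3$, the supposition holds by integration. There is thus no such point within distance $1/(16\kappa)$. Integrating $M'$ gives the second inequality. ∎

This turns (1) into a statement at finite distance. Let $\bar M'$ and $\bar S$ be the averages of $M'$ and $S$ over the segment from $0$ to $\Theta$. Then $M(\Theta)=\bar M'\Theta$ and $\nabla L(\Theta)=\bar S\Theta$. When $\bar S$ is invertible, the step is exactly $P(\Theta)\nabla L(\Theta)$ with

$$P(\Theta)=[I-\bar M']\,[-\bar S]^{-1},\qquad\|\bar M'\|\le(\sqrt\rho+4\kappa r)^2.\tag{8}$$

The matrix $[-\bar S]^{-1}$ would reach $\Theta^*$ in one step. Newton's matrix $[-S(\Theta)]^{-1}$ generally differs from it at order $r$, whereas $P$ differs from it at order $\rho+\kappa^2r^2$. *A tight bound optimizer imitates the exact step more closely than Newton's method generally does.*

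Are there further restrictions hidden in higher derivatives? Under the invertibility assumption of [18], there are none.

**Theorem 3.** *Let $L:\Omega\to\mathbb R$ and $M:\Omega\to\Omega$ be $C^\infty$, with $S$ invertible at each fixed point of $M$. Then $M$ is the update of some $C^\infty$ bound for $L$ if and only if the following hold.*

* *(i) $L(M(\Theta))>L(\Theta)$ whenever $M(\Theta)\ne\Theta$.*
* *(ii) At each fixed point, $\nabla L=0$, and $P^*=[I-M'][-S]^{-1}$ is symmetric positive definite with $(P^*)^{-1}+S\succeq0$.*
* *(iii) Each fixed point satisfies (5).*

**Proof of Theorem 3:** If a bound exists and $M(\Theta)\neq\Theta$, then $L(M(\Theta))\ge G(M(\Theta),\Theta)>G(\Theta,\Theta)=L(\Theta)$. Condition (ii) follows from $P^*=A^{-1}$ and $B\succeq0$, and (iii) from Theorem 1. For the converse, Claim 2 of the appendix constructs the bound. ∎

## 3 Common Bound Optimizers

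In this section, each bound is assumed to satisfy the conditions of Section 1.

### 3.1 Expectation-Maximization (EM)

Let $p_\Theta(y)=p(y|x,\Theta)$ be the posterior of the latent variables. The gap of EM is $D(\Theta,\Psi)=\mathrm{KL}(p_\Psi\|p_\Theta)$, and $B$ is the missing information [5]. We make the usual regularity assumptions. The posteriors are positive and twice differentiable in $\Theta$, and both $\int p_\Theta$ and $\int p_\Psi\ln p_\Theta$ may be differentiated twice in $\Theta$ under the integral sign.

EM with little missing information is described in [18] as typically superlinear. Ma, Xu and Jordan [12] showed that its rate for Gaussian mixtures tends to zero with the overlap. Kunstner, Kumar and Schmidt [9] derived linear or superlinear upper bounds from the missing information. We show that superlinear convergence can occur only through termination.

**Theorem 4.** *Every run of EM satisfies alternative (a) of Theorem 1. Near $\Theta^*$, the points that EM maps exactly to $\Theta^*$ form a manifold of dimension $\dim K$. If $\rho=0$, EM reaches $\Theta^*$ in one step from every point of $\Omega$.*

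**Proof of Theorem 4:** Let $\sigma(y)=\nabla_\Theta\ln p_\Theta(y)|_{\Theta=0}$. Then $b(\Psi)=\int p_\Psi\,\sigma$, and the information identity gives $B=\int p_0\,\sigma\sigma^T$ [11]. For $v\in K$ this forces $v^T\sigma=0$ almost everywhere. Hence $b(\Psi)\perp K$ for *every* $\Psi$.

By (4), the component of $\Theta^{t+1}$ in $K$ is then $o(r_{t+1})$. This is incompatible with $\operatorname{dist}(\Theta^{t+1},K)=O(r_{t+1}^2)$, so (b) is impossible.

The map $b:\Omega\to K^\perp$ has the surjective derivative $B$ at $0$. Its zero set is therefore locally a manifold of dimension $\dim K$, and by (4) it agrees near $0$ with $M^{-1}(0)$.

If $\rho=0$, then $G_1(0,\Psi)=0$ for all $\Psi$. Local uniqueness in the implicit function theorem and continuity of $M$ make $M^{-1}(0)$ open. This set is also nonempty and closed in the connected set $\Omega$, so it equals $\Omega$. ∎

Meng and Rubin [13] observed that parameter components with no missing information converge in one step. Theorem 4 allows the missing information to be singular at $\Theta^*$ alone. It also improves the lower rate bound of [6] for EM, from the smallest eigenvalue to the smallest *positive* eigenvalue.

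### 3.2 Generalized Iterative Scaling (GIS)

Let $F(x)$ have positive entries $f_i(x)$ on a finite sample space, and let $s=\max_x\sum_if_i(x)$. Let $\bar F$ and $\mathrm{Cov}$ be its mean and covariance under $\Theta^*$. In the original coordinates, $A=s\operatorname{diag}\bar F$ and $B=A-\mathrm{Cov}$ [18].

Put $\gamma=\min_{i,x}f_i(x)/\bar F_i>0$. The entries of $F-\gamma\bar F$ are nonnegative and sum to at most $s$. By Cauchy–Schwarz,

$$v^T\mathrm{Cov}\,v\le\mathbb E\big[(v^T(F-\gamma\bar F))^2\big]\le(1-\gamma)\,v^TAv .$$

So all eigenvalues of $M'(\Theta^*)$ are at least $\gamma$. In particular $K=\{0\}$, which excludes (b). *Every run of GIS has a limiting error ratio of at least $\gamma$.*

### 3.3 Non-Negative Matrix Factorization (NMF)

Consider $V\approx WH$ under the divergence loss, with all three matrices positive. Remove the scale ambiguity by making the columns of $W$ sum to one. Let $\alpha_{ijc}=W_{ic}H_{cj}/(WH)_{ij}$. Up to sign and terms free of $\Theta=(W,H)$, the joint bound of [18] is

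$$G(\Theta,\Psi)=\sum_{ijc}V_{ij}\,\alpha_{ijc}(\Psi)\ln(W_{ic}H_{cj})-\sum_{cj}H_{cj}.$$

As in the EM interpretation of NMF [3], its gap is a constant multiple of the KL divergence between the distributions proportional to $V_{ij}\alpha_{ijc}(\Psi)$ and $V_{ij}\alpha_{ijc}(\Theta)$. The proof of Theorem 4 used only this form of the gap. *The joint update cannot approach a positive factorization superlinearly without reaching it.*

### 3.4 Concave-Convex Procedure (CCCP)

Here $-L=E_{vex}+E_{cave}$, and the update solves $\nabla E_{vex}(\Theta^{t+1})=-\nabla E_{cave}(\Theta^t)$. Define the nonnegative convex function

$$h(x)=E_{cave}(0)+x^T\nabla E_{cave}(0)-E_{cave}(x).$$

In (4) we then have $b=\nabla h$. The *type* of a vector $v\ne0$ is the order to which $\tau\mapsto h(\tau v)$ vanishes at $\tau=0$. Since $h\ge0$, each type is even or infinite.

**Theorem 5.** *Let $E_{vex}$ and $E_{cave}$ be $C^\infty$. There are at most $d$ distinct types, and there is a finite set $\Lambda\subset(0,\infty)$ with the following properties.*

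* *(a) Each run either satisfies*
$$r_{t+1}/r_t^{\,m-1}\to\lambda\quad\text{for some finite type }m\text{ and some }\lambda\in\Lambda,$$
*or satisfies $r_{t+1}=O(r_t^q)$ for every $q$. The second case is impossible if $E_{cave}$ is analytic near $\Theta^*$.*
* *(b) Every finite type $m\ge4$ is realized in this way by some run.*

The proof is in the appendix. *For an analytic decomposition, the superlinear orders of CCCP are exactly the odd numbers $m-1$ given by the finite types $m\ge4$.* For a given fixed point, the convex part has no influence on these orders.

## 4 Improving Convergence Rates

These results also say what a fast bound must look like. Since $D_{111}=L'''-G_{111}$, inequality (7) gives

$$\rho\ge\frac{\|L'''(\Theta^*)-G_{111}(\Theta^*,\Theta^*)\|^2}{6\kappa^2}.$$

*For a given $\kappa$, a bound with a small rate must nearly match the third derivatives of the objective.* In particular, a $C^4$ bound that is quadratic in $\Theta$ has $\rho>0$ whenever $L'''(\Theta^*)\ne0$, however its curvature depends on $\Psi$.

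Theorem 3 decides which fast methods can be realized by a smooth bound near a nondegenerate maximum. Newton's map has first derivative zero and second derivative $S^{-1}L'''$ there. If $L'''(\Theta^*)\ne0$, it violates (5), so *Newton's method is not the update of any $C^3$ bound*.

On the other hand, every smooth map with $M(\Theta)=O(\|\Theta\|^3)$ satisfies (i)–(iii) on a small ball. Thus Chebyshev's third-order method is locally a smooth bound optimizer, and so is a pair of consecutive Newton steps. The same holds for Newton's method with a fixed step size $\eta\in(0,1)$, for which $M'(\Theta^*)=(1-\eta)I$.

## 5 Worked Examples

We first check the smoothness assumptions of Theorem 1. Take $L=-\theta^2/2$ and $D=|\theta-\psi|^s/s$ with $3\le s\le4$. Then $|M(\psi)|\sim|\psi|^{s-1}$. For $s=3$, the bound has a locally Lipschitz Hessian but is not $C^3$, and its order is exactly two. Cubic regularization of Newton's method [15] escapes Theorem 1 for the same reason. For $3<s<4$, the bound is $C^3$ but not $C^4$, and its order lies strictly between two and three.

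Next, Theorem 2 is sharp up to the constant multiplying $r$. Take the logistic likelihood $L=\mu\theta-\ln(1+e^\theta)$ with the quadratic bound of curvature $1/4$ [2]. Then $M'(\theta)=\tanh^2(\theta/2)$ and $r=|\theta-\theta^*|/2$. Varying $\mu$, we find for $0\le\theta^*\le\theta\le1$ that

$$M'(\theta)\ge(\sqrt\rho+3r/4)^2 .$$

A single $\kappa$ serves this whole family, in which $\rho$ ranges down to zero.

For CCCP, take $E_{vex}=x^2/2+x^3/3+x^4/2$ and $E_{cave}=-x^4/4$. The update $y$ solves $y+y^2+2y^3=x^3$. From $x=0.1$, the errors are about $10^{-3},10^{-9},10^{-27}$. Newton's errors on the same energy are about $10^{-2},10^{-4},10^{-8}$.

Several orders can coexist. With $E_{vex}=\|x\|^2/2$ and $E_{cave}=-x_1^2/4-x_2^4/4-x_3^6/6$, the update is $(x_1/2,\,x_2^3,\,x_3^5)$. It has runs of orders 1, 3 and 5.

Finally, Theorem 3 shows that $M(\theta)=\theta^q$ is a smooth bound optimizer for $-\theta^2/2$ on $(-1,1)$ for every integer $q\ge3$. So two is the only positive integer order that general smooth bounds cannot achieve.

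## 6 Discussion

The first-order identity (1) has a second-order companion, (5). Together with ascent and the symmetry and sign conditions on $P^*$, it completely describes smooth bound optimizers whose fixed points have invertible Hessians. It also revises the comparison with Newton's method. When the rate matrix vanishes, a smooth bound optimizer is at least cubic, CCCP has odd or infinite order, and EM finishes in one step.

Our results concern interior fixed points and exact maximization of a single bound. They do not cover boundary solutions or schemes that cycle through blocks of parameters. Theorem 3 is an existence statement, and the bound it constructs need not be globally concave or cheap to evaluate.

## A Appendix

The first claim concerns a perturbed higher-order power method. The monotonicity used in its proof is due to Kofidis and Regalia [8].

**Claim 1:** Let $\phi$ be a convex, $C^1$, semialgebraic function on a Euclidean space. Suppose it is positive away from $0$ and positively homogeneous of degree $m\ge2$. Then the set of $\lambda$ with $\nabla\phi(v)=\lambda v$ for some unit vector $v$ is a finite subset of $(0,\infty)$. If $w_t\ne0$ and $w_{t+1}=\nabla\phi(w_t)+o(\|w_t\|^{m-1})$, then $\|w_{t+1}\|/\|w_t\|^{m-1}$ converges to one of these values.

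**Proof:** On the unit sphere, $u^T\nabla\phi(u)=m\phi(u)>0$. So $T(u)=\nabla\phi(u)/\|\nabla\phi(u)\|$ is continuous. The vectors $v$ in the statement are its fixed points, and $\lambda=m\phi(v)$. They form a semialgebraic set, hence a finite union of connected $C^1$ manifolds. On each of these $\phi$ is constant, because its gradient is normal to the sphere. This proves finiteness.

Put $u_t=w_t/\|w_t\|$, so that $u_{t+1}=T(u_t)+o(1)$. By convexity,

$$\phi(T(u))-\phi(u)\ge\nabla\phi(u)^T(T(u)-u)=\tfrac12\|\nabla\phi(u)\|\,\|T(u)-u\|^2 .$$

Hence, for some $c>0$,

$$\phi(u_{t+1})\ge\phi(u_t)+c\|T(u_t)-u_t\|^2-o(1).\tag{9}$$

Suppose $\phi(u_t)$ does not converge. Choose $\alpha<\beta$ strictly between its lower and upper limits, such that no fixed point of $T$ has its value in $[\alpha,\beta]$. For large $t$, compactness and (9) show that $\phi(u_t)$ increases whenever it lies in $[\alpha,\beta]$. It also cannot drop from above $\beta$ to below $\alpha$ in one step. So it eventually stays at or above $\alpha$, a contradiction.

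Thus $\phi(u_t)$ converges, and (9) gives $T(u_t)-u_t\to0$. The ratio in the statement equals $\nabla\phi(u_t)^TT(u_t)+o(1)=m\phi(u_t)+o(1)$. It tends to $m\phi(v)$, where $v$ is any limit point of $u_t$, and $T(v)=v$. ∎

**Claim 2:** Conditions (i)–(iii) of Theorem 3 are sufficient.

**Proof:** It is enough to construct $G(\Theta,\Psi)$ for all $\Theta\in\Omega$ and for $\Psi$ near an arbitrary point $\Psi_0$. Indeed, for fixed $\Psi$, the required properties of $G(\cdot,\Psi)$ with prescribed maximizer $M(\Psi)$ are preserved by convex combinations. A smooth, locally finite partition of unity in $\Psi$ then gives the global bound.

We will use the function $L_\ell=\ell-1-(L-\ell)^2$, which satisfies $L_\ell\le\min(L,\ell-1)$.

*Points that are not fixed.* By (i), choose $\ell$ with $L(\Psi_0)<\ell<L(M(\Psi_0))$. Take smooth cutoffs $\chi_0,\chi_1:\Omega\to[0,1]$. Let $\chi_0$ equal 1 near $\Psi_0$ and be supported in $\{L<\ell\}$. Let $\chi_1$ equal 1 near $M(\Psi_0)$ and be supported in $\{L>\ell\}$. With cutoffs, $L$ and $L_\ell$ evaluated at $\Theta$, set

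$$G=\chi_0L+\chi_1\big(\ell-\|\Theta-M(\Psi)\|^2\big)+(1-\chi_0-\chi_1)L_\ell .$$

Then $G\le L$. For $\Psi$ near $\Psi_0$, equality holds at $\Theta=\Psi$. Also $G<\ell$ except at $\Theta=M(\Psi)$, where $G=\ell$ and the Hessian is $-2I$.

*Fixed points.* Choose coordinates with $\Psi_0=0$ and $P^*=I$, and write $S=S(0)$. By (ii), $B:=M'(0)=I+S$ is positive semidefinite. The map $\Delta(\Psi)=M(\Psi)-\Psi$ has invertible derivative $S$ at $0$. Near $0$ we can therefore define

$$Y(u)=\nabla L\big(M(\Delta^{-1}(u))\big)=Bu+Q(u)+O(\|u\|^3),$$

where $Q$ is homogeneous quadratic. The linear term is correct because $SBS^{-1}=B$.

For $k\in K=\ker B$, put $\xi=M(\Delta^{-1}(\tau k))$. Then $\xi=O(\tau^2)$, and

$$\xi=M(\xi-\tau k)=B\xi+\tfrac12\tau^2M''(0)[k,k]+O(\tau^3).$$

Since $Y(\tau k)=S\xi+O(\tau^4)$, we get $Q(k)=-\frac12M''(0)[k,k]$. By (iii), $Q(k)\perp K$.

Write $u=k+a$ with $k\in K$ and $a\perp K$, and let $c(u)=a^TQ(k)$. Because $Q(k)\perp K$, we have $\nabla c(u)=Q(k)+O(\|a\|\|u\|)$. Hence

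$$R(u):=Y(u)-Bu-\nabla c(u)=O(\|a\|\|u\|+\|u\|^3).$$

Now substitute $u=\Theta-\Psi$ and $w=\Theta-M(\Psi)$. With $n^2=\|u-2w\|^2+\|w\|^2$ and a constant $\Gamma$, define

$$D=\tfrac12u^TBu+c(u)+w^TR(u)+\Gamma\|u\|^2n^2.\tag{10}$$

This vanishes when $\Theta=\Psi$. Since $\|u\|,\|w\|\le3n$, near the origin we have

$$|c(u)|+|w^TR(u)|\le C\big(\|a\|\|u\|n+\|u\|^2n^2\big).$$

Also $u^TBu\ge\beta\|a\|^2$ for some $\beta>0$. Taking $\Gamma=C+C^2/(2\beta)$ therefore makes $D\ge0$.

Differentiation in $\Theta$ acts as $\partial_u+\partial_w$. At $w=0$, these two derivatives of $\|u\|^2n^2$ are $4\|u\|^2u$ and $-4\|u\|^2u$, which cancel. Thus

$$D_1(M(\Psi),\Psi)=Y(\Delta(\Psi))=\nabla L(M(\Psi)).$$

So $G^0=L-D$ is stationary in $\Theta$ at $M(\Psi)$. Moreover $G^0_{11}(0,0)=S-B=-I$. On a small ball and for small $\Psi$, the point $M(\Psi)$ is therefore the unique maximizer of $G^0(\cdot,\Psi)$, and it is nondegenerate.

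Finally, take a cutoff $\chi(\Theta)\in[0,1]$ supported in that ball and equal to 1 near $0$. Set $G=\chi G^0+(1-\chi)L_\ell$ with $\ell=L(0)$. For small $\Psi$, we have $G^0(M(\Psi),\Psi)\ge L(\Psi)>\ell-1\ge L_\ell$. Hence $G$ has all the required properties on $\Omega$. ∎

**Notation for CCCP.** For $j\ge2$, let $\mathcal V_j=\{v:h(\tau v)=O(|\tau|^j)\}$. These sets are subspaces, because $0\le2h(\tau(v+w))\le h(2\tau v)+h(2\tau w)$. They decrease from $\mathcal V_2=\mathbb R^d$, so there are at most $d$ types.

Fix an integer $N\ge2$ larger than all finite types. For $j<N$, let $\mathcal W_j$ be the orthogonal complement of $\mathcal V_{j+1}$ in $\mathcal V_j$. Its nonzero vectors have type $j$. Let $\mathcal W_N=\mathcal V_N$, whose nonzero vectors have infinite type. Write $x_j$ and $\nabla_j$ for components in $\mathcal W_j$, and put

$$\nu(x)=\sum_j\|x_j\|^j,\qquad\delta_\epsilon x=\sum_j\epsilon^{1/j}x_j .$$

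The next claim is a version of Schulz's normal form for convex functions [19]. We include a proof, since we allow infinite type.

**Claim 3:** As $\epsilon\to0$, the functions $\epsilon^{-1}h(\delta_\epsilon z)$ and their gradients converge, locally uniformly, to a convex polynomial $h_0\ge0$ and its gradient. We have $h_0(\delta_\epsilon z)=\epsilon h_0(z)$, and all zeros of $h_0$ lie in $\mathcal W_N$.

**Proof:** Expand $x=\sum_ic_ie_i$ in an orthonormal basis adapted to the $\mathcal W_j$. Near $0$, convexity gives $0\le h(x)\le d^{-1}\sum_ih(dc_ie_i)\le C\nu(x)$. So the rescaled functions are locally bounded, uniformly in small $\epsilon$.

Replace $h$ by its Taylor polynomial of degree $N$. This changes the rescaled functions by $O(\epsilon^{1/N})$ on bounded sets. What remains is a finite sum of distinct powers of $\epsilon$ with polynomial coefficients. Boundedness rules out negative powers, which proves convergence to a polynomial $h_0$. Convexity, nonnegativity and the scaling identity follow by taking limits. When differentiable convex functions converge pointwise to a differentiable function, their gradients converge locally uniformly [17, Theorem 25.7].

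The zero set of $h_0$ is convex and contains $0$. A polynomial that vanishes on a convex set vanishes on its affine hull, so this zero set is a subspace. It is invariant under $\delta_{1/2}$, so it is the sum of its intersections with the eigenspaces $\mathcal W_j$. For $j<N$ and $0\ne v\in\mathcal W_j$, we have $h_0(v)=\lim_{\tau\downarrow0}\tau^{-j}h(\tau v)>0$. ∎

For small $x\ne0$, put $p=\nabla h(x)$, $\epsilon=\nu(x)$ and $z=\delta_\epsilon^{-1}x$. Then $z$ lies in the compact set $\{\nu=1\}$. As $x\to0$, Claim 3 and (4) give

$$p_j=\epsilon^{1-1/j}\big(\nabla_jh_0(z)+o(1)\big),\qquad M(x)=p+o(\|p\|).\tag{11}$$

For an index $m$, let $U=\bigoplus_{j<m}\mathcal W_j$. If $m$ is a finite type, define

$$\phi_m(w)=\min_{\zeta\in U}h_0(\zeta+w),\qquad w\in\mathcal W_m .$$

By compactness and scaling, $h_0\ge c\nu$ on $U\oplus\mathcal W_m$ for some $c>0$. So the minimum is attained, and it is positive for $w\ne0$. The function $\phi_m$ is convex, semialgebraic and positively homogeneous of degree $m$.

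If $\zeta$ is a minimizer for $w$, the smooth function $h_0(\zeta+\cdot)$ touches $\phi_m$ from above at $w$. Hence $\phi_m$ has the single subgradient $\nabla_mh_0(\zeta+w)$ there. It is therefore $C^1$, and Claim 1 applies to it. Let $\Lambda$ collect the values $\lambda$ of Claim 1 over all finite types.

**Claim 4:** Let $m\le N$. Suppose $x\to0$ along a sequence with $\|x_m\|\ge c\|x\|>0$ and $p_U=O(\epsilon^{1-1/m})$. Then $\epsilon\asymp\|x\|^m$. If $m<N$, then also $p-p_U=\nabla\phi_m(x_m)+o(\|x\|^{m-1})$.

**Proof:** By (11), $\nabla_jh_0(z)\to0$ for $j<m$. Since $\epsilon\ge(c\|x\|)^m$, we have $\|z_j\|^j=\|x_j\|^j/\epsilon\to0$ for $j>m$.

Let $\bar z$ be a limit point of $z$. If $\bar z_m=0$, convexity gives $h_0(\bar z)\le\bar z^T\nabla h_0(\bar z)=0$. Then $\bar z\in\mathcal W_N$ and $\bar z_N=0$, contradicting $\nu(\bar z)=1$. So $\|z_m\|=\epsilon^{-1/m}\|x_m\|$ stays away from zero, which proves the first statement.

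If $m<N$, then $\nabla_Uh_0(\bar z)=0$ says that $\bar z_U$ is a minimizer in the definition of $\phi_m(\bar z_m)$. Hence $\nabla_mh_0(z)-\nabla\phi_m(z_m)\to0$. Now (11) gives $p_m=\nabla\phi_m(x_m)+o(\|x\|^{m-1})$, and $p_j=o(\|x\|^{m-1})$ for $j>m$. ∎

**Proof of Theorem 5(a):** Let $x^t$ be a run, and let $m$ be the smallest index for which $\|x^t_m\|/r_t$ does not tend to zero. By the second part of (11), $p^t_U=o(\|p^t\|)$. The first part then gives $\|p^t\|=O(\epsilon_t^{1-1/m})$. Choose $c\in(0,1)$ such that $\mathcal T=\{t:\|x^t_m\|\ge cr_t\}$ is infinite. Claim 4 applies along $\mathcal T$.

If $m<N$, we obtain

$$x^{t+1}=\nabla\phi_m(x^t_m)+o(r_t^{m-1}),\qquad t\in\mathcal T .$$

The leading term lies in $\mathcal W_m$ and has norm $\asymp r_t^{m-1}$. So $t+1\in\mathcal T$ for all large $t\in\mathcal T$. The expansion therefore holds for all large $t$, and $\|x_m^t\|/r_t\to1$. Claim 1 gives $r_{t+1}/r_t^{m-1}\to\lambda\in\Lambda$.

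If $m=N$, then $\|x^t_N\|/r_t\to1$, and Claim 4 gives $r_{t+1}=O(r_t^{N-1})$. Whether this case occurs does not depend on the choice of $N$, so the estimate holds for all large $N$.

If $h$ is analytic, it vanishes on $\mathcal W_N$ in some closed ball of radius $\eta>0$. For a unit vector $v\in\mathcal W_N$, convexity gives $0=h(\pm\eta v)\ge p^T(\pm\eta v-x)$. Thus $\|p_N\|\le\|p\|\|x\|/\eta$. By (11), $\|x_N^t\|/r_t\to0$, which excludes $m=N$. ∎

**Proof of Theorem 5(b):** Fix a finite type $m\ge4$. Let $\Sigma$ be the closed unit ball of $U$. For small $\eta>0$, let

$$\mathcal C=\{w\in\mathcal V_m:\ 0<\|w\|\le\eta,\ \|w_m\|\ge\|w\|/2\}.$$

All estimates below are uniform in $\sigma\in\Sigma$ as $w\to0$ in $\mathcal C$. We first solve for $\xi\in U$ in

$$\nabla_Uh(\xi+w)=\|w\|^{m-1}\sigma.\tag{12}$$

Put $\xi=\delta_{\|w\|^m}\zeta$, which is $o(\|w\|)$ for bounded $\zeta\in U$. By Claim 3, uniformly for bounded $\zeta$,

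$$\|w\|^{-m}\big[h(\xi+w)-\|w\|^{m-1}\sigma^T\xi\big]=h_0\big(\zeta+w_m/\|w\|\big)+o(1).$$

Since $h_0\ge c\nu$ on $U\oplus\mathcal W_m$, the left side has an interior minimum on a large fixed ball of $\zeta$'s. This gives a solution $\xi=o(\|w\|)$ of (12).

The solution is unique near $0$. Two solutions would make $h$ affine on a segment in a unit direction $v\in U$. But each such $v$ has type less than $m$. By compactness, $\sum_{i=2}^{m-1}|\partial_v^ih|$ is positive on a neighborhood of $0$ independent of $v$, which rules this out. Uniqueness and boundedness imply that $\xi$ is continuous in $(w,\sigma)$.

Let $w^+$ be the $\mathcal V_m$-component of $M(\xi+w)$. Claim 4 applies to $x=\xi+w$, by (12) and $\nu(x)\ge(\|w\|/2)^m$. Together with (11), it gives

$$w^+=\nabla\phi_m(w_m)+o(\|w\|^{m-1}).$$

Since $m\ge4$, for small $\eta$ we have $w^+\in\mathcal C$ and $\|w^+\|\le\|w\|/2$.

Fix $w^0\in\mathcal C$. Any sequence $(\sigma^t)\in\Sigma^{\mathbb N}$ now determines $\xi^t$, $x^t=\xi^t+w^t$ and $w^{t+1}=(w^t)^+$ recursively. These satisfy $x^t\to0$ and $\|x^{t+1}\|\asymp\|x^t\|^{m-1}$. It remains to choose $(\sigma^t)$ so that $x^{t+1}=M(x^t)$.

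Let $g(x)=E_{vex}(x)-x^T\nabla E_{vex}(0)$. Then $\nabla g(x)=x+O(\|x\|^2)$ and $\nabla g(M(x))=\nabla h(x)$. Define

$$\tilde\sigma^t=\|w^t\|^{1-m}\,\nabla_Ug(x^{t+1}).$$

We have $\nabla_Ug(x^{t+1})=\xi^{t+1}+O(\|x^{t+1}\|^2)=o(\|w^t\|^{m-1})$. So $\tilde\sigma^t\in\Sigma$ for all $t$ when $\eta$ is small.

Each $\tilde\sigma^t$ depends continuously on finitely many coordinates of $(\sigma^t)$. Thus $(\sigma^t)\mapsto(\tilde\sigma^t)$ is a continuous self-map of $\Sigma^{\mathbb N}$, a compact convex set in the product topology. By the Schauder–Tychonoff theorem it has a fixed point.

At that fixed point, (12) gives $\nabla_Ug(x^{t+1})=\nabla_Ug(M(x^t))$, while $x^{t+1}-M(x^t)\in U$ by construction. Hence

$$\big(\nabla g(x^{t+1})-\nabla g(M(x^t))\big)^T\big(x^{t+1}-M(x^t)\big)=0 .$$

Since $g$ is strongly convex near $0$, we get $x^{t+1}=M(x^t)$. This is a run of order $m-1$. ∎
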